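# Exact Sparse SOS and SDP Relaxations without Chordal Extension for Sums of Submodular Polynomials over a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing over a box a sum of submodular polynomials of bounded degree, each in a bounded number of variables. The sums of squares (SOS) relaxation studied has one block per summand, and the sparsity graph is arbitrary. If the minimizer satisfies quadratic growth with constant $c$ and strict complementarity with margin $\tau$, the relaxation is exact at order $\tau^{-O(1)}\exp(O(c^{-1/2}))$. This bound does not involve the number of variables or the graph, and the exponent $c^{-1/2}$ is optimal. Without these two assumptions, a random linear perturbation of the objective gives, with high probability, a problem that the relaxation solves exactly at polynomial size. For perturbed finite difference discretizations of scalar semilinear energies whose potentials keep the bounds inactive, the size is linear in the number of grid points.

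**Key words.** Polynomial optimization problem, correlative sparsity, sums of squares, semidefinite programming relaxation, submodularity, finite convergence, random perturbation

## 1 Introduction

SOS and semidefinite programming (SDP) relaxations [13] of a large polynomial optimization problem (POP) are tractable only when its structure is used. Waki, Kim, Kojima and Muramatsu [19] recorded the interactions between variables in the correlative sparsity pattern (csp) graph, and assigned an SOS block to each maximal clique of a chordal extension of it. They added a small random linear term to the objective, raised the relaxation order $\omega$ when needed, and read a solution from the first-order moments. A fixed low order solved their chained and discretized problems with hundreds of variables.

This leaves two questions. When is the order needed for exactness independent of the size of the problem? And when can the chordal extension be omitted? The second matters because the extension can destroy the sparsity. For a square grid with $n$ nodes it creates a clique with at least $\sqrt n$ variables.

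Most later theory keeps the chordal structure, in the form of the running intersection property. Under that property, convergence was proved in [14], rates in [11], and a flat extension test in [9]. Nie, Qu, Tang and Zhang [18] characterized finite convergence by the existence of suitable polynomials on the blocks, and derived sufficient conditions. For the dense relaxation, Nie [17] proved finite convergence under the classical optimality conditions, and [20] studies quantitative bounds on the exact order. Fantuzzi and Fuentes [8] observed convergence without a chordal extension in experiments on discretized variational problems.

Sign conditions are known to help on nonchordal graphs. Kim and Kojima [10] showed that $2\times2$ blocks are exact for quadratic problems whose off-diagonal data, including the linear terms, are nonpositive. Submodular quadratic problems with general linear terms are studied in [6]. For submodular summands, the infinite-dimensional relaxation over local measures is tight [1, 3], and [12] proves a continuum counterpart. Bauermeister et al. [3] obtained a convergence rate for piecewise polynomial approximations with metric couplings. Tightness over measures, however, does not give exactness at a finite order.

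The aim of this paper is to answer both questions for sums of submodular polynomials over a box. We fix the degree and the number of variables of the summands, and use one block per summand.

- Under quadratic growth with constant $c$ and strict complementarity with margin $\tau$, the relaxation is exact at order $\tau^{-K}\exp(K/\sqrt c)$ on every graph (Theorem 4.1). Couplings $w_{ij}(x_i-x_j)^2$ of any strength are allowed and do not enter $K$. The growth in $c$ is optimal up to $K$ (Theorem 4.3).
- For every sum of $m$ normalized summands, a random linear perturbation of size $\sigma$ makes the relaxation exact at order $(2m/\sigma\delta)^K$ with probability at least $1-\delta$ (Theorem 5.2). The SDP then has polynomial size, whatever the treewidth.
- For scalar semilinear energies on a grid, with potentials that keep the bounds inactive, one random parameter makes the relaxation exact at order $(2/\sigma\delta)^K$ with probability at least $1-\delta$, independently of the mesh (Theorem 5.3).

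To our knowledge, even generic finite convergence was not known for this relaxation on a general graph.

The proof rounds a feasible point of the SDP with an error that is proportional to its second moment about the minimizer. Several ingredients are borrowed: monotone couplings [1, 16], polynomial kernels [11, 15], the dynamic formulation of optimal transport [5], and the IMS localization and ground state formulas for Schrödinger operators [7].

Section 2 defines the problem and its relaxations. Section 3 constructs the rounding. Section 4 proves exactness and the lower bound, and Section 5 treats random perturbations. Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Sums of submodular polynomials

A function $\psi$ on a product of intervals is *submodular* if $\psi(x\vee y)+\psi(x\wedge y)\le\psi(x)+\psi(y)$, where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. For smooth $\psi$ this means $\partial_i\partial_j\psi\le0$ for $i\ne j$. The property is preserved by adding univariate functions, and by substituting a nondecreasing function for each variable.

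Let $B=[-1,1]^n$ and fix integers $k,d\ge2$. We consider the POP

$$
\text{minimize }\ f(x)=\sum_{i<j}w_{ij}(x_i-x_j)^2+\sum_iw_i(x_i-b_i)^2+\sum_{\ell=1}^m a_\ell f_\ell(x_{C_\ell})\ \text{ over }x\in B. \tag{1}
$$

Here $w_{ij},w_i\ge0$, $b_i\in[-1,1]$ and $a_\ell>0$. The sets $C_\ell$ cover $\{1,\dots,n\}$ and have at most $k$ elements. Each $f_\ell$ is a polynomial of degree at most $d$ that is submodular on the box. It is normalized so that the absolute values of its coefficients sum to at most 1.

The first two sums in (1) may be absent. We list them separately because our bounds do not depend on their size. Let $\zeta^*$ be the optimal value, and put

$$
\mu_i=\sum_{\ell:\,i\in C_\ell}a_\ell,\qquad \|u\|^2=\sum_i\mu_iu_i^2=\sum_\ell a_\ell|u_{C_\ell}|^2,\qquad W=\frac{\sum_i\mu_i}{\min_i\mu_i},
$$

where $|\cdot|$ is the Euclidean norm. The letter $K$ denotes positive constants that depend only on $k$ and $d$ and may change from one occurrence to the next. Univariate functions act on vectors coordinatewise.

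### 2.2 SOS and SDP relaxations

The *blocks* are the sets $C_\ell$ and the pairs $\{i,j\}$ with $w_{ij}>0$. For a set $C$ of indices, let $\mathcal Q_\omega(C)$ consist of the polynomials $s_0+\sum_{i\in C}s_i(1-x_i^2)$, where the $s_i$ are SOS polynomials in $x_C$ and every term has degree at most $2\omega$. Let $\mathcal Q_\omega$ be the sum of these cones over all blocks. The SOS relaxation is

$$
\zeta_\omega=\sup\{\zeta:\ f-\zeta\in\mathcal Q_\omega\}. \tag{2}
$$

Thus a multiplier may use all variables of its block, in the spirit of [19, Section 5.4].

The dual SDP minimizes $L(f)$ over the *feasible* linear functionals $L$. These are defined on sums of block polynomials of degree at most $2\omega$, and satisfy $L(1)=1$ and $L\ge0$ on $\mathcal Q_\omega$. We call $L$ *strictly feasible* if it is positive on $\mathcal Q_\omega\setminus\{0\}$. Mixing a feasible $L$ with the uniform distribution on $B$ makes it strictly feasible.

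We say that the relaxation is *exact* if $f-\zeta^*\in\mathcal Q_\omega$, the minimizer $x^*$ of (1) is unique, and every optimal $L$ satisfies $L(x_i)=x_i^*$ for all $i$. Exactness persists when blocks are enlarged, for instance to the cliques of a chordal extension.

To prove exactness, it suffices to find a minimizer $x^*$ and $c>0$ such that

$$
L(f)-\zeta^*\ \ge\ \tfrac c4\,L(\|x-x^*\|^2)\quad\text{for every strictly feasible }L. \tag{3}
$$

Indeed, (3) extends to all feasible $L$ by continuity. Since evaluation at $x^*$ is feasible, an optimal $L$ satisfies $(L(x_i)-x_i^*)^2\le L((x_i-x_i^*)^2)=0$. The cone $\mathcal Q_\omega$ is closed, because every nonzero tuple of positive semidefinite Gram matrices gives a polynomial with positive integral over $B$. If $f-\zeta^*$ were outside it, a separating functional plus a small multiple of that integral would, after normalization, contradict (3).

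### 2.3 Certificates on one block

By the Markov–Lukács theorem, a polynomial in $x_i$ of degree at most $2\omega$ that is nonnegative on $[-1,1]$ belongs to $\mathcal Q_\omega(\{i\})$. In several variables we use the following consequence of [2, Theorems 8 and 11]. The constant there, taken from [15], is polynomial in the degree when the number of variables is fixed.

**Lemma 2.1 (Baldi and Slot).** *Let $|C|\le k$ and $T\ge2$. If $P\in\mathbb R[x_C]$ has degree at most $T$ and $1/T\le P\le T$ on $[-1,1]^C$, then $P\in\mathcal Q_\omega(C)$ for $\omega\ge T^K$.*

We also need a version that preserves a zero.

**Lemma 2.2.** *Let $|C|\le k$, $T\ge2$, $x^*\in[-1,1]^C$ and $u=x-x^*$. Suppose that $P\in\mathbb R[x_C]$ has degree at most $T$, that $0\le P\le T$ on $[-1,1]^C$, that $P(x^*)=0$, and that $P\ge0$ near $x^*$ in $\mathbb R^C$. Then $P+|u|^2/T\in\mathcal Q_\omega(C)$ for $\omega\ge T^K$.*

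*Proof:* Taylor's formula gives $P=P_2+\sum_{i,j,l}u_iu_ju_lP_{ijl}$, where $P_2$ is a positive semidefinite quadratic form in $u$. By Markov's inequality for derivatives, $|P_{ijl}|\le T^7$ on the cube. For a positive integer $J$, put

$$
Y=\Big(1-\frac{|u|^2}{4k}\Big)^{2J},\qquad E_{ij}=Y\sum_lu_lP_{ijl}.
$$

On the cube, $0\le Y\le1$ and $Y|u|\le\sqrt{k/J}$. Hence some $J\le T^K$ gives $|E_{ij}|\le\eta:=1/(4kT)$. Write

$$
P+\frac{|u|^2}T=YP_2+\Big[\sum_{i,j}E_{ij}u_iu_j+\frac{|u|^2}{2T}\Big]+|u|^2\Big[P\,\frac{1-Y}{|u|^2}+\frac1{2T}\Big].
$$

The first term is SOS. The last bracket is a polynomial with values in $[1/(2T),T^K]$, so Lemma 2.1 applies to it. For the middle bracket, apply Lemma 2.1 to $2\eta\pm E_{ij}$ and sum the identities

$$
E_{ij}u_iu_j+\eta(u_i^2+u_j^2)=\tfrac14(2\eta+E_{ij})(u_i+u_j)^2+\tfrac14(2\eta-E_{ij})(u_i-u_j)^2 .
$$

What remains is a nonnegative multiple of $|u|^2$. ∎

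## 3 Rounding a feasible solution of the SDP relaxation

### 3.1 An outline of the rounding

A functional of bounded order cannot resolve very small displacements from $x^*$. We therefore split each displacement $v$ into a small part $\alpha(v)$ and a large part $\beta(v)$. For the small part only second moments matter, and we replace it by a deterministic vector. The large part is replaced by a random vector.

Let $0<\rho\le1/100$ and $1\le\Gamma\le2$. A pair of $C^2$ functions $\alpha,\beta$ on $\mathbb R$ is *$(\rho,\Gamma)$-admissible* if $\alpha(0)=0$, $\beta$ is nondecreasing and vanishes on $[-\rho,\rho]$, and

$$
\alpha'^2+\beta'^2\le\Gamma,\qquad|\alpha''|,|\beta''|\le\rho^{-2}.
$$

The blocks are made consistent by Lorentz's inequality [16], which takes the place of the running intersection property. It states that, among bounded random vectors with given one-dimensional marginals, the expectation of a continuous submodular function is smallest when all coordinates are quantiles at one common uniform random level.

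### 3.2 A polynomial kernel

**Lemma 3.1.** *There is a function $G(z,v)$, $z\in[-4,4]$, that is a polynomial in $v$ of degree at most $\rho^{-K}$, with coefficients bounded in $z$ and continuous except at $z=\pm\rho$, and that has the following properties. Put $A(z,v)=\partial_v\int_z^4G(y,v)\,dy$. For $v\in[-2,2]$ and every admissible pair:*

*(i) $\int G(z,v)\,dz=1$. Moreover $G=v^2G_0$ for $|z|>\rho$ and $G=G_0$ for $|z|\le\rho$, where $G_0(z,\cdot)$ is a polynomial with $\rho^2\le G_0\le\rho^{-K}$.*

*(ii) $\int|\beta(z)-\beta(v)|\,G(z,v)\,dz\le K\rho v^2$.*

*(iii) $\int\beta'(z)^2A(z,v)^2/G(z,v)\,dz\le\beta'(v)^2+K\rho$ if $v\ne0$.*

*Proof:* Rescale a fixed smooth probability density to a density $\kappa$ supported in $[-\rho^3,\rho^3]$. For $\rho<|z|\le4$, consider the function $v\mapsto(1-100\rho^2)\kappa(z-v)/v^2$. It vanishes for $|v|\le\rho/2$, and its derivatives up to order two are bounded by $\rho^{-K}$. Its Bernstein polynomial on $[-2,2]$, of a suitable degree at most $\rho^{-K}$, approximates it and its first derivative within $\rho^2$. Let $G_0$ be this polynomial plus $2\rho^2$. Then

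$$
G(z,v)=(1-100\rho^2)\kappa(z-v)+v^2e(z,v),\qquad\rho^2\le e\le3\rho^2,\quad|\partial_ve|\le\rho^2. \tag{4}
$$

The integral of (4) over $\rho<|z|\le4$ is at most $1-4\rho^2$. Spread the remaining mass uniformly over $[-\rho,\rho]$. This proves (i).

For (ii), note that $\int|\beta(z)-\beta(v)|\kappa(z-v)\,dz$ vanishes if $|v|\le\rho/2$, and is at most $2\rho^3\le8\rho v^2$ otherwise. The term $v^2e$ contributes at most $K\rho^2v^2$. On $[-\rho,\rho]$, where $\beta=0$, the mass of $G$ exceeds that of $\kappa(\cdot-v)$ by at most $100\rho^2$. This excess contributes at most $100\rho^2|\beta(v)|\le200\rho v^2$.

For (iii), only $|z|>\rho$ matters. Integrate (4) over $[z,4]$ if $z>\rho$, and over $[-4,z]$ if $z<-\rho$, using (i) in the second case. Differentiating in $v$ gives

$$
|A(z,v)-(1-100\rho^2)\kappa(z-v)|\le K\rho^2|v|.
$$

The inequality $(y_1+y_2)^2/(t_1+t_2)\le y_1^2/t_1+y_2^2/t_2$ now yields $A^2/G\le\kappa(z-v)+K\rho^2$. Finally, $|\beta'(z)^2-\beta'(v)^2|\le4\rho$ when $|z-v|\le\rho^3$. ∎

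### 3.3 The rounding inequalities

**Proposition 3.2.** *Let $(\alpha,\beta)$ be $(\rho,\Gamma)$-admissible. Let $x^*\in B$, $1\le\varphi_i\le1/\rho$ and $v_i=(x_i-x_i^*)/\varphi_i$. If $\omega\ge\rho^{-K}$ and $L$ is strictly feasible, there are a vector $g\in\mathbb R^n$ and a random vector $X\in[-8,8]^n$ with the following properties.*

*(a) For every block $\{i,j\}$ and every index $i$, respectively,*

$$
(g_i-g_j)^2+\mathbb E(X_i-X_j)^2\le(\Gamma+K\rho)L((v_i-v_j)^2),\qquad g_i^2+\mathbb EX_i^2\le(\Gamma+K\rho)L(v_i^2).
$$

*(b) Let $C$ be contained in a block. Let $q$ be a quadratic form on $\mathbb R^C$ with nonpositive cross coefficients, $\psi$ a submodular function on $[-8,8]^C$, and $P$ a polynomial in $v_C$ of degree at most $d$, with $\psi(0)=P(0)=0$. Let $S$ bound the coefficients of $q$ and $P$ and the Lipschitz constant of $\psi$. Suppose that*

$$
q(\alpha(v_C))+\psi(\beta(v_C))\le P(v_C)
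$$

*for $x\in B$ and, if $|C|\ge2$, also for all $v_C$ near $0$. Then*

$$
q(g_C)+\mathbb E\psi(X_C)\le L(P)+KS\rho\,L(|v_C|^2).
$$

*Proof:* Choose a polynomial $\tilde\alpha$ of degree at most $\rho^{-K}$ with $\tilde\alpha(0)=0$ and $|\tilde\alpha'-\alpha'|\le\rho$ on $[-2,2]$. Put $g_i=L(\tilde\alpha(v_i)^2)^{1/2}$. For $C$ contained in a block, put

$$
\nu_C(z)=L\Big(\prod_{i\in C}G(z_i,v_i)\Big).
$$

The product is a square times a polynomial to which Lemma 2.1 applies. Hence $\nu_C$ is a probability density on $[-4,4]^C$, with marginals $\nu_{\{i\}}$. Let $U$ be uniform on $(0,1)$, let $Z_i$ be the $U$-quantile of $\nu_{\{i\}}$, and put $X_i=\beta(Z_i)$.

We first prove (b), scaling so that $S=1$. The Cauchy–Schwarz inequality for $L$ and the sign condition on $q$ give $q(g_C)\le L(q(\tilde\alpha(v_C)))$. Lorentz's inequality, applied to $\psi\circ\beta$, gives $\mathbb E\psi(X_C)\le L(\Psi)$, where

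$$
\Psi(v_C)=\int\psi(\beta(z))\prod_{i\in C}G(z_i,v_i)\,dz .
$$

On $[-2,2]^C$, Lemma 3.1(ii) and the choice of $\tilde\alpha$ imply

$$
|\Psi-\psi\circ\beta|+|q\circ\tilde\alpha-q\circ\alpha|\le K\rho|v_C|^2.
$$

The polynomial $P-\Psi-q\circ\tilde\alpha+K\rho|v_C|^2$ therefore vanishes at $x^*$ and lies between $0$ and $K$ on the box. If $|C|=1$, it belongs to $\mathcal Q_\omega$. If $|C|\ge2$, it is also nonnegative near $x^*$. By Lemma 2.2 it then belongs to $\mathcal Q_\omega$ after $\rho|v_C|^2$ is added, since $\varphi_i\le1/\rho$. Applying $L$ proves (b). The second inequality in (a) is a special case, because $\alpha(v)^2+\beta(v)^2\le\Gamma v^2$.

For the first inequality in (a), put $\xi=v_j-v_i$ and $v_t=v_i+t\xi$ for $t\in[0,1]$. We have

$$
4-v_t^2=(1-t)(4-v_i^2)+t(4-v_j^2)+t(1-t)\xi^2\in\mathcal Q_1(\{i,j\}).
$$

So the Markov–Lukács theorem gives

$$
L(P(v_t))\ge0\quad\text{if }P\ge0\text{ on }[-2,2]\text{ and }\deg P\le2\omega. \tag{5}
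$$

In particular, $\nu_t(z)=L(G(z,v_t))$ is a probability density. By strict feasibility it is bounded away from zero, uniformly in $t$ and $z$. Its distribution function has $t$-derivative $-J_t(z)$, where $J_t(z)=L(\xi A(z,v_t))$.

The $U$-quantile $Z_t$ of $\nu_t$ is thus Lipschitz in $t$, and

$$
\frac d{dt}\beta(Z_t)=y_t(Z_t),\qquad y_t:=\beta'J_t/\nu_t .
$$

This follows from the implicit function theorem when $Z_t\ne\pm\rho$, and both sides vanish when $Z_t=\pm\rho$.

Put $g_t=L(\tilde\alpha(v_t)^2)^{1/2}$ and $\bar y_t=\dot g_t/g_t$. Here $g_t>0$ unless $\tilde\alpha=0$, in which case we set $\bar y_t=0$. By Jensen's inequality,

$$
(g_i-g_j)^2+\mathbb E(X_i-X_j)^2\le\int_0^1E_t\,dt,\qquad E_t:=\dot g_t^{\,2}+\int y_t^2\nu_t\,dz .
$$

Fix $t$ and define the univariate polynomials

$$
P_1(v)=\bar y_t^2\tilde\alpha(v)^2+\int y_t(z)^2G(z,v)\,dz,\qquad
P_2(v)=\bar y_t\tilde\alpha(v)\tilde\alpha'(v)+\int y_t(z)\beta'(z)A(z,v)\,dz .
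$$

By construction, $L(P_1(v_t))=L(\xi P_2(v_t))=E_t$. The ordinary Cauchy–Schwarz inequality and Lemma 3.1(iii) give $P_2^2\le(\Gamma+K\rho)P_1$ on $[-2,2]$. By the Cauchy–Schwarz inequality for $L$ and by (5),

$$
E_t^2\le L(\xi^2)\,L(P_2(v_t)^2)\le(\Gamma+K\rho)L(\xi^2)E_t .
$$

Hence $E_t\le(\Gamma+K\rho)L(\xi^2)$, and (a) follows. ∎

Part (a) has no additive error. This is why the weights $w_{ij}$ and $w_i$ may be arbitrarily large.

## 4 Exactness of the sparse relaxations

### 4.1 The main theorem

**Theorem 4.1.** *Let $x^*$ be a minimizer of (1), and let $c,\tau\in(0,1]$. Assume that*

*(A) $f(x)-\zeta^*\ge c\|x-x^*\|^2$ for all $x\in B$,*

*(B) for each $i$, either $|x_i^*|\le1-\tau$, or $|x_i^*|=1$ and $|\partial_if(x^*)|\ge\tau\mu_i$.*

*Then the relaxation (2) is exact whenever*

$$
\omega\ \ge\ \min\Big\{\tau^{-K}\exp\big(K/\sqrt c\,\big),\ \Big(\frac{2W}{c\tau}\Big)^K\Big\},
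$$

*where $K$ depends only on $k$ and $d$.*

The two bounds are proved in Sections 4.3 and 4.4.

### 4.2 Expansion at the minimizer

Put $u=x-x^*$, $I=\{i:|x_i^*|=1\}$ and $\lambda_i=\partial_if(x^*)$. Then $\lambda_i=0$ for $i\notin I$, and $\lambda_iu_i\ge0$ on $B$. Moreover $|\lambda_i|\le d\mu_i$. For example, if $x_i^*=1$, then $\lambda_i\le0$ while the first two sums in (1) have nonnegative derivative in $x_i$.

Let $\bar f_\ell=f_\ell-\frac c2|u_{C_\ell}|^2$, and let $\Pi$ be the coordinatewise projection onto $B$. For $s\in\mathbb R^n$, define

$$
\begin{aligned}
D(s)&=\sum_{i<j}w_{ij}(s_i-s_j)^2+\sum_iw_is_i^2,\\
h_\ell(s)&=\bar f_\ell(x^*+s)-\bar f_\ell(x^*)-\nabla\bar f_\ell(x^*)^Ts,\\
\hat h_\ell(s)&=\bar f_\ell(\Pi(x^*+s))-\bar f_\ell(x^*)-\nabla\bar f_\ell(x^*)^Ts .
\end{aligned}
$$

The function $\hat h_\ell$ is submodular and $K$-Lipschitz, and it equals $h_\ell$ when $x^*+s\in B$. The quadratic part $q_\ell$ of $h_\ell$ has nonpositive cross coefficients. We have

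$$
F(u):=f(x)-\zeta^*-\tfrac c2\|u\|^2=D(u)+\sum_\ell a_\ell h_\ell(u)+\sum_{i\in I}\lambda_iu_i .
$$

By (3), our goal is

$$
L(F)\ge-\tfrac c4L(\|u\|^2)\quad\text{for every strictly feasible }L. \tag{6}
$$

Let $\hat F$ be obtained from $F$ by replacing each $h_\ell$ with $\hat h_\ell$. Projection does not increase the first two sums in (1). Hence (A) gives

$$
\hat F(s)\ge\tfrac c2\|\Pi(x^*+s)-x^*\|^2\ge0\qquad(s\in\mathbb R^n). \tag{7}
$$

For $\omega\ge K$, the Markov–Lukács theorem and Lemma 2.2 give the rough bounds

$$
L(\lambda_iu_i)\ge0,\qquad L(h_\ell)\ge-KL(|u_{C_\ell}|^2),\qquad L(h_\ell-q_\ell)\ge-KL(|u_{C_\ell}|^2). \tag{8}
$$

Put $Q=D+\sum_\ell a_\ell q_\ell$ and $Q_R(s)=Q(s)+R\sum_{i\in I}\mu_is_i^2$. Suppose that (B) holds and $\|s\|_\infty\le\tau$. Then $\Pi$ changes only coordinates in $I$, so

$$
|\hat h_\ell(s)-q_\ell(s)|\le K\|s\|_\infty|s_{C_\ell}|^2+K\sum_{i\in C_\ell\cap I}|s_i| .
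$$

Inserting this in (7), we obtain

$$
Q(s)+K\sum_{i\in I}\mu_i|s_i|\ge\tfrac c4\|s\|^2\qquad\text{if }\|s\|_\infty\le t_0:=c\tau/K . \tag{9}
$$

### 4.3 A bound independent of the size of the problem

Let $\Lambda=K_2/\sqrt c$ and $\varepsilon=K_1/\Lambda^2$. Here $K_1\ge1$ is an absolute constant determined by the two cutoff functions below, and $K_2$ is chosen last, sufficiently large in terms of $k$ and $d$.

We use the following observation twice. Suppose that a map $\gamma$ from $\mathbb R$ to a Hilbert space is $\sqrt{1+\varepsilon}$-Lipschitz and satisfies $|\gamma(s)|=|s|$. Then

$$
\langle\gamma(s),\gamma(s')\rangle\ge ss'-\tfrac\varepsilon2(s-s')^2. \tag{10}
$$

Consequently, replacing each product $s_is_j$ by $\langle\gamma(s_i),\gamma(s_j)\rangle$ increases $D(s)$ by at most $\varepsilon D(s)$, and $q_\ell(s)$ by at most $K\varepsilon|s_{C_\ell}|^2$.

**Step 1.** We show that, with $R=Ke^\Lambda/t_0\ge e^\Lambda$,

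$$
Q_R(g)+\varepsilon D(g)\ge0\qquad(g\in\mathbb R^n). \tag{11}
$$

Fix a smooth $\chi$ supported in $[-1,0]$ with $|\chi|\le2$ and $\int\chi^2=1$. Put $\gamma_t(s)=s\chi(\Lambda^{-1}\log|s|-t)$ and $\gamma_t(0)=0$. For $s\ne0$,

$$
\int\gamma_t(s)^2dt=s^2,\qquad\int\gamma_t'(s)^2dt=1+\Lambda^{-2}\!\int\chi'^2 .
$$

So (10) applies in $L^2(dt)$.

Apply (9) to $s=\frac12t_0e^{-\Lambda t}\gamma_t(g)$ and rescale. Since $e^{\Lambda t}\le e^\Lambda|g_i|$ whenever $\gamma_t(g_i)\ne0$, we get

$$
Q(\gamma_t(g))+\frac{Ke^\Lambda}{t_0}\sum_{i\in I}\mu_i|g_i|\,|\gamma_t(g_i)|\ge\tfrac c4\|\gamma_t(g)\|^2 .
$$

Integrating over $t$ gives $Q_R(g)+\varepsilon D(g)+K\varepsilon\|g\|^2\ge\frac c4\|g\|^2$. This proves (11) when $K_2$ is large.

**Step 2.** Put $\rho_1=\tau/(2R)$ and $\rho=\rho_1e^{-\Lambda}$. Both $\rho_1$ and $R\rho$ are at most $e^{-\Lambda}\le\varepsilon$. Fix a smooth nondecreasing $\chi_1$ that equals $0$ on $(-\infty,-1]$ and $\pi/2$ on $[0,\infty)$. Define

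$$
\theta(s)=\chi_1\big(\Lambda^{-1}\log(|s|/\rho_1)\big),\qquad\alpha(s)=s\cos\theta(s),\qquad\beta(s)=s\sin\theta(s),
$$

with $\theta(0)=0$. Then $\alpha'^2+\beta'^2=1+(s\theta')^2\le1+\varepsilon$, and the second derivatives are at most $K/\rho$. For large $K_2$ the pair is $(\rho,1+\varepsilon)$-admissible.

Let $x\in B$. Each $\beta(u_i)$ lies between $0$ and $u_i$, and within $\rho_1$ of $u_i$. Hence $\hat h_\ell(\beta(u))=h_\ell(\beta(u))$. Between $\beta(u)$ and $u$, the gradient of $h_\ell-q_\ell$ is at most $K|u_{C_\ell}|^2$. Applying (10) to $\gamma=(\alpha,\beta)$, we find

$$
q_\ell(\alpha(u))+\hat h_\ell(\beta(u))\le h_\ell(u)+K\varepsilon|u_{C_\ell}|^2. \tag{12}
$$

This also holds for all $u_{C_\ell}$ near $0$, where $\alpha$ is the identity and $\beta$ vanishes.

For $i\in I$ and $x\in B$, use (B), the inequality $1-\sin\theta\ge\frac12\cos^2\theta$, and the fact that $\alpha$ vanishes outside $[-\rho_1,\rho_1]$. They give

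$$
\lambda_i(u_i-\beta(u_i))\ge\frac{\tau\mu_i}{2\rho_1}\alpha(u_i)^2=R\mu_i\alpha(u_i)^2. \tag{13}
$$

**Step 3.** Let $\omega\ge\rho^{-K}$, and apply Proposition 3.2 with $\varphi_i=1$. Use (a) for the terms of $D$. Use (b) for (12) with $S=K$, and for (13) with $S=KR\mu_i$. By (7) and (11),

$$
0\le Q_R(g)+\varepsilon D(g)+\mathbb E\hat F(X)\le(1+\varepsilon')L(D)+L(F-D)+K\varepsilon L(\|u\|^2),
$$

where $\varepsilon'=K\varepsilon$. By (8), $L(F-D)\ge-KL(\|u\|^2)$. Adding $\varepsilon'$ times this inequality gives

$$
(1+\varepsilon')L(F)\ge-K\varepsilon L(\|u\|^2).
$$

This proves (6) for large $K_2$. Since $1/\rho=Ke^{2\Lambda}/(c\tau^2)$, the first bound of Theorem 4.1 follows.

### 4.4 A polynomial bound

The exponential above comes from the slow transition between $\alpha$ and $\beta$. It can be avoided if a moderate diagonal scaling makes $Q_R$ diagonally dominant. Such a scaling plays the role that the sparse Cholesky factorization plays in [19, Section 3.5]. We write $\mathbf Q_R$ for the symmetric matrix of $Q_R$, and $\varphi v$ for the coordinatewise product.

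**Proposition 4.2.** *Let $c,\tau\in(0,1]$ and $H,R\ge1$. Assume (A), and that $|\lambda_i|\ge\tau\mu_i$ for $i\in I$. If $\mathbf Q_R\varphi\ge0$ coordinatewise for some $\varphi\in[1,H]^n$, then the relaxation is exact for $\omega\ge(2HR/c\tau)^K$.*

*Proof:* Put $T=2HR/\tau$ and $u=\varphi v$. A quadratic form $q$ with matrix $\mathbf q$ satisfies the ground state identity

$$
q(u)=q^\varphi(v)+\sum_i\varphi_i(\mathbf q\varphi)_iv_i^2,\qquad q^\varphi(v):=-\sum_{i<j}\mathbf q_{ij}\varphi_i\varphi_j(v_i-v_j)^2 .
$$

Applying it to $Q_R$, we obtain

$$
F=\tilde D(v)+\sum_\ell a_\ell P_\ell(v)+\sum_{i\in I}P^i(v_i),
$$

where

$$
\begin{aligned}
\tilde D(v)&=\sum_{i<j}w_{ij}\varphi_i\varphi_j(v_i-v_j)^2+\sum_i\varphi_i(\mathbf Q_R\varphi)_iv_i^2,\\
P_\ell(v)&=q_\ell^\varphi(v)+(h_\ell-q_\ell)(u),\qquad P^i(v_i)=\lambda_iu_i-R\mu_iu_i^2 .
\end{aligned}
$$

Both $\tilde D$ and $q_\ell^\varphi$ are nonnegative combinations of the displayed squares. The same formula holds for $\hat F$, with $P_\ell$ replaced by the function $\psi_\ell$ obtained by substituting $\hat h_\ell$ for $h_\ell$. This function is submodular, because $q_\ell^\varphi(v)-q_\ell(\varphi v)$ is a sum of univariate functions.

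Let $\rho=cT^{-K_3}$, with $K_3$ large. Take $\alpha=0$. Take $\beta$ odd and zero on $[-\rho,\rho]$, with $0\le\beta'\le1$, $|\beta''|\le2/\rho$, and $\beta'=1$ outside $[-2\rho,2\rho]$. This pair is $(\rho,1)$-admissible.

Each coordinate of $\tilde u=\varphi\beta(v)$ lies between $0$ and $u_i$, and within $2\rho H$ of $u_i$. Since $\beta$ is 1-Lipschitz, $q_\ell^\varphi(\beta(v))\le q_\ell^\varphi(v)$. Therefore

$$
\psi_\ell(\beta(v))\le P_\ell(v)+K\rho H|u_{C_\ell}|^2
$$

for $x\in B$, and also near $v=0$, where the left side vanishes. For $i\in I$ and $x\in B$, the inequality $\tau-y\ge-y^2/\tau$ gives

$$
P^i(v_i)-P^i(\beta(v_i))\ge\mu_i|u_i-\tilde u_i|(\tau-2R|u_i|)\ge-\frac{8\rho HR^2}\tau\mu_iu_i^2 .
$$

Apply Proposition 3.2(a) to $\tilde D$, and Proposition 3.2(b) to the last two inequalities, with $q=0$ and with $S=T^K$ and $S=T^K\mu_i$ respectively. By (7),

$$
0\le\mathbb E\hat F(\varphi X)\le(1+K\rho)L(\tilde D)+L(F-\tilde D)+\rho T^KL(\|u\|^2).
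$$

By (8), $L(F-\tilde D)\ge-(K+R)L(\|u\|^2)$. As in Step 3 above, we conclude that $L(F)\ge-\rho T^KL(\|u\|^2)$, with $K$ independent of $K_3$. This is (6) when $K_3$ is large. ∎

We now construct $\varphi$ under (A) and (B). If $\|g\|_\infty=1$, then $\sum_i\mu_i\le W\|g\|^2$, and hence

$$
\sum_{i\in I}\mu_i|g_i|\le\sqrt W\,\|g\|\Big(\sum_{i\in I}\mu_ig_i^2\Big)^{1/2}.
$$

Apply (9) to $t_0g$ and use the arithmetic-geometric mean inequality. With $R=KW/(ct_0^2)$, we get

$$
Q_R(g)\ge\tfrac c8\|g\|^2\qquad(g\in\mathbb R^n). \tag{14}
$$

Thus $\mathbf Q_R$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Also $\mathbf Q_R\mathbf 1\ge-K_0\mu$ for a constant $K_0$ depending only on $k$ and $d$. Put

$$
\xi=K_0\mathbf Q_R^{-1}\mu\ge0,\qquad\varphi=\mathbf 1+\xi. \tag{15}
$$

Then $\mathbf Q_R\varphi\ge0$. From $\frac c8\|\xi\|^2\le Q_R(\xi)=K_0\mu^T\xi$ we obtain

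$$
\|\xi\|\le8K_0\|\mathbf 1\|/c. \tag{16}
$$

Hence $\|\xi\|_\infty\le8K_0\sqrt W/c$. Proposition 4.2 gives the second bound, and Theorem 4.1 is proved. ∎

### 4.5 Sharpness

**Theorem 4.3.** *For every integer $J\ge1$ there is a POP (1) with $k=2$ and $d=3$, whose csp graph is a path, with the following properties. It satisfies (A) and (B) with $c=1/(10400J^2)$ and $\tau=1$, it has $W\le22\cdot4^J$, and $\zeta_\omega<\zeta^*$ whenever $\omega<2^J/(200J)$.*

Thus $c^{-1/2}$ in the first bound of Theorem 4.1 cannot be replaced by $o(c^{-1/2})$, and the second bound must contain a power of $W$.

*Proof:* Use variables $x_{-J},\dots,x_J$. Put $t_j=2^{-|j|}x_j$ and $\gamma=1/(20J)$, and let

$$
f=E+5\gamma^2S+\gamma4^{-J}(x_J^3-x_{-J}^3),\qquad E=\sum_j(t_{j+1}-t_j)^2,\quad S=\sum_jt_j^2 .
$$

This has the form (1) with all $w_{ij}$ and $w_i$ zero. Give the univariate term at $j$ the weight $4^{-|j|}$, and give the weight $\frac94\,4^{-|j|}$ to an edge term whose endpoint nearer to $0$ is $j$. Then $4^{-|j|}\le\mu_j\le13\cdot4^{-|j|}$, which bounds $W$.

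Any two of the $t_j$ differ by at most $\sqrt{2JE}$, so $\max_j|t_j|\le\sqrt{S/(2J)}+\sqrt{2JE}$. On the box, $|t_{\pm J}|\le2^{-J}$. The cubic term is therefore bounded in absolute value by

$$
3\gamma|t_J-t_{-J}|\max_j|t_j|\le3\gamma\sqrt{ES}+6\gamma JE\le E+\tfrac92\gamma^2S .
$$

Hence $f\ge\gamma^2S/2\ge\gamma^2\|x\|^2/26$. This gives (A) and (B), with $x^*=0$ and $\zeta^*=0$.

Suppose that $\zeta_\omega=0$, so that $f\in\mathcal Q_\omega$ by closedness. Write $f=f_-+f_+$, where $f_\pm$ collects the terms in the variables $x_j$ with $\pm j\ge0$, and $5\gamma^2t_0^2$ is placed in $f_+$. Split the certificate in the same way as $f=s_-+s_+$. The polynomial $P=f_+-s_+=s_--f_-$ depends only on $x_0$, has degree at most $2\omega$, and satisfies $-f_-\le P\le f_+$ on the box.

Setting the other variables to zero shows that $P=x_0^2P_1$ with $|P_1|\le2$ on $[-1,1]$. Let $\rho=2^{-J}$. Taking $t_j=-\rho$ for all $j\ge0$ gives

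$$
P_1(-\rho)\le5\gamma^2(J+1)-\gamma\le-\gamma/2.
$$

Taking $t_j=\rho$ for all $j\le0$ similarly gives $P_1(\rho)\ge\gamma/2$. By Bernstein's inequality, $|P_1'|\le5\omega$ on $[-\frac12,\frac12]$. Hence $\gamma\le10\rho\omega$. ∎

Submodularity cannot be dropped from Theorem 4.1. Consider

$$
f=-x_1x_2-x_2x_3-x_3x_4+x_1x_4+p^Tx,\qquad\|p\|_\infty<\tfrac12,
$$

with the four edges as blocks. Its minimum exceeds $-4$, and (A) and (B) hold for almost every $p$ with some $c,\tau>0$. On each edge, take the uniform distribution on the two sign patterns that minimize its term. These distributions have equal marginals, so $\zeta_\omega\le-4$ for every $\omega$.

Nor can (B) be dropped. With $y_1=1+x_1$ and $y_2=1-x_2$, the submodular polynomial $y_1y_2+\frac14(y_1^2+y_2^2)$ satisfies (A) at $y=0$. Its gradient vanishes there, so all SOS polynomials in a certificate would vanish there too. The Hessian would then be positive semidefinite, but it is indefinite.

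## 5 Randomly perturbed problems

We now replace (A) and (B) by a random linear perturbation, as used in [19, Section 5.1]. The arguments vary one coefficient at a time, like the isolation arguments of discrete optimization [4]. The exceptional sets below are semialgebraic, hence measurable.

### 5.1 Perturbing one coefficient

**Lemma 5.1.** *Let $\Phi$ be a polynomial, $y$ a linear function with $|y|\le1$ on $B$, and $\eta>0$. For all $t\in\mathbb R$ outside a set of measure at most $16\eta$, every minimizer $x^*$ of $\Phi_t=\Phi+ty$ over $B$ satisfies*

$$
\Phi_t(x)-\Phi_t(x^*)\ge\eta\,y(x-x^*)^2\qquad(x\in B).
$$

*Proof:* The function $\vartheta(t)=\min_B\Phi_t$ is concave and 1-Lipschitz, so $-\vartheta''$ is a measure of mass at most 2. By the Hardy–Littlewood maximal inequality, for $t$ outside a set of measure at most $16\eta$, it gives every interval $[t-s,t+s]$ mass at most $s/(2\eta)$.

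At such $t$, the function $\vartheta$ is differentiable and $\vartheta'(t)=y(x^*)$. For all real $s$,

$$
\Phi_t(x)\ge\vartheta(t+s)-sy(x)\ge\vartheta(t)-s\,y(x-x^*)-\frac{s^2}{4\eta}.
$$

Take $s=-2\eta\,y(x-x^*)$. ∎

### 5.2 Arbitrary sparsity patterns

**Theorem 5.2.** *Let $f=\sum_{\ell=1}^mf_\ell(x_{C_\ell})$, with normalized submodular summands as in Section 2.1. Let $\sigma,\delta\in(0,1]$, and let $p$ be uniform on $[-\sigma,\sigma]^n$. With probability at least $1-\delta$, the relaxation (2) for minimizing $f+p^Tx$ over $B$ is exact for all $\omega\ge(2m/\sigma\delta)^K$.*

The SDP has $O(m)$ matrix blocks of order at most $\binom{\omega+k}k$. At the stated order its size is polynomial in $m$, $1/\sigma$ and $1/\delta$.

*Proof:* Regard the terms $p_ix_i$ as further summands of weight 1. This does not change $\mathcal Q_\omega$. Since $n\le km$, we have $1\le\mu_i\le m+1$ and $W\le\sum_i\mu_i\le2km$.

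Fix $i$, condition on the other coordinates of $p$, and write the objective as $\Phi+tx_i$. We exclude three sets of values of $t$.

First, exclude the set of Lemma 5.1 for $y=x_i$.

Second, exclude those $t$ for which some minimizer has $x_i\in(1-\tau,1)$. Let $V(z)$ be the minimum of $\Phi$ over $B$ subject to $x_i=z$. Since $\partial_i^2\Phi\le d^2m$, the function $V(z)-d^2mz^2/2$ is concave. At an interior minimizer $z$ of $V(z)+tz$, its only supergradient is $-t-d^2mz$. If $t<t'$ have interior minimizers $z$ and $z'$, then $z\ge z'$, and monotonicity of supergradients gives $t'-t\le d^2m(z-z')$. So the excluded set has diameter at most $d^2m\tau$.

Third, exclude those $t$ for which some minimizer $x$ has $x_i=1$ and $|\partial_i\Phi(x)+t|<\tau\mu_i$. Let $t<t'$ be two such values. Their minimizers both minimize $\Phi$ on the face $x_i=1$, so the minimizer $x$ for $t$ is also optimal for $t'$. Thus $\partial_i\Phi(x)+t'\le0$, and $t'-t<\tau\mu_i$.

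Exclude also the analogues of the last two sets at $x_i=-1$. The probability that an excluded value occurs for some $i$ is at most $n(16\eta+Km\tau)/(2\sigma)$. This is at most $\delta$ for $\eta=\tau=\sigma\delta/(Km^2)$.

Otherwise (B) holds. Moreover the objective exceeds its minimum by at least $\eta\max_iu_i^2$, so (A) holds with $c=\eta/(2km)$. Apply the second bound of Theorem 4.1. ∎

Letting $\delta\to0$ shows that the relaxations converge finitely for almost every $p$.

### 5.3 Discretized variational problems

Index the variables by the grid $\{1,\dots,M-1\}^r$, and set $x_j=0$ at the surrounding boundary nodes. Consider

$$
f(x)=M^{2-r}\sum_{i\sim j}(x_i-x_j)^2+M^{-r}\sum_i\big(V_i(x_i)+px_i\big), \tag{17}
$$

where the first sum runs over neighboring pairs and $p$ is a single scalar. This is the finite difference form of the energy $\int(|\nabla x|^2+V(z,x)+px)\,dz$ on $(0,1)^r$.

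We assume that each $V_i$ is a polynomial of degree at most $d$, that the absolute values of its coefficients sum to at most $\Theta$, and that

$$
V_i'(-1)<-1,\qquad V_i'(1)>1. \tag{18}
$$

The potentials may have several wells and may vary arbitrarily from node to node. In this subsection $K$ depends only on $r$, $d$ and $\Theta$.

**Theorem 5.3.** *Under these assumptions, let $\sigma,\delta\in(0,1]$ and let $p$ be uniform on $[-\sigma,\sigma]$. For every $M\ge2$, with probability at least $1-\delta$, the relaxation (2) for minimizing (17) over $B$ is exact for all $\omega\ge(2/\sigma\delta)^K$.*

Every block has at most two variables. For fixed $\sigma$ and $\delta$, the size of the SDP at the stated order is therefore linear in the number of grid points.

*Proof:* The problem has the form (1) with $\mu_i=(\Theta+1)M^{-r}$. By (18), $\partial_if>0$ on the face $x_i=1$ and $\partial_if<0$ on the face $x_i=-1$. So every minimizer $x^*$ is interior, and $I=\emptyset$.

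Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms with weight $M^{-r}$ at each node. Then $D$ is the quadratic form of the discrete Dirichlet Laplacian $-\Delta$. This operator has the orthonormal eigenvectors $2^{r/2}\prod_{l=1}^r\sin(\pi\kappa_li_l/M)$ for $\kappa\in\{1,\dots,M-1\}^r$, with eigenvalues at least $4|\kappa|^2$. Splitting the expansion of $u$ at $\max_l\kappa_l=J$ gives

$$
\|u\|_2^2\le(2J)^r\|u\|_1^2+\frac{D(u)}{4J^2}. \tag{19}
$$

Apply Lemma 5.1 with $y=M^{-r}\sum_ix_i$ and $\eta=\sigma\delta/8$. Its conclusion holds with probability at least $1-\delta$. On that event, submodularity gives

$$
f(x)-\zeta^*\ge\big(f(x\vee x^*)-\zeta^*\big)+\big(f(x\wedge x^*)-\zeta^*\big)\ge\eta\big(\|u_+\|_1^2+\|u_-\|_1^2\big)\ge\tfrac\eta2\|u\|_1^2 .
$$

Since $\nabla f(x^*)=0$, we also have $D(u)\le f(x)-\zeta^*+K\|u\|_2^2$. Insert both estimates in (19), with $J$ a sufficiently large constant. This proves (A) with $c=\sigma\delta/K$.

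Because $x^*$ is interior, (A) implies (14) with $R=1$. Define $\xi$ and $\varphi$ by (15). By (16), $\|\xi\|_2\le K/c$. The equation defining $\xi\ge0$ gives $-\Delta\xi\le K(\xi+\mathbf 1)$.

The matrix $(-\Delta)^{-1}$ is entrywise nonnegative. Comparison with the function $z_1(1-z_1)/2$ shows that $(-\Delta)^{-1}\mathbf 1\le\mathbf 1$. Hence $\xi\le K(-\Delta)^{-1}\xi+K\mathbf 1$. Iterating $r$ times and expanding in eigenvectors, we obtain

$$
\|\xi\|_\infty\le K\|(-\Delta)^{-r}\xi\|_\infty+K\le K\|\xi\|_2\sum_\kappa|\kappa|^{-2r}+K\le K/c .
$$

Proposition 4.2 now applies with $H=K/c$ and $R=\tau=1$. ∎

## 6 Concluding discussions

For sums of submodular polynomials over a box, the procedure of [19] needs no chordal extension. Under quadratic growth and strict complementarity, the order at which it becomes exact is bounded in terms of the two margins, the degree and the block size alone. After a random linear perturbation, the order is polynomial with high probability for every instance of the class.

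The results have limits. The exponents $K$ have not been optimized, and the bounds do not explain why orders as low as 2 often suffice in computations. Theorems 5.2 and 5.3 concern the perturbed problem and the size of its SDP, not bit complexity. Each summand must be submodular, possibly after changing the signs of some variables, and we have not treated the case where only the sum is submodular. Constraints other than bounds are not covered, so the control problems of [19] lie outside the class as formulated there. A natural next step is to allow constraints whose feasible sets are closed under $\vee$ and $\wedge$.
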